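# How Much Do Limited Observations Cost in Identifying an Infection Source?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each node infected in a Susceptible-Infected (SI) process is reported only with probability $q$. We ask how much information about the source is lost. For the continuous time model, we show that asymptotically nothing is lost on any tree of bounded degree: for every $q>0$ and every prior, the posteriors of the source given the limited and the complete snapshot merge. On trees without leaves, the conclusion is uniform and allows $q$ to decrease with the elapsed time $t$, down to a threshold of order $t^{-1/2}$ that is sharp up to a logarithm. For the slotted time model on general networks, we show that everything can be lost. For every $q<1$, there is a network of bounded degree on which the complete snapshot identifies the source among two suspects at all times, while the limited snapshot is eventually almost useless.

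## I. Introduction

Those who trace a rumor or a disease to its origin rarely see every case. Some postings are private, and some carriers have no symptoms. When the source is misidentified, it matters whether the estimator was at fault or the missing cases made the task harder. The first calls for a better algorithm, and the second for more data.

Luo, Tay and Leng [1] model this situation by letting each infected node $u$ be *explicit*, that is, visible to the observer, independently with probability $q_u$. They suggest that accuracy comparable to that of complete observation should be attainable once $q_u$ is at least the infection probability $p$. We study this comparison for the best possible estimators. The law of large numbers does not settle it, since the unreported nodes are numerous and their individually small effects can accumulate.

### A. Related Works

Shah and Zaman [2], [3] analyze source estimation from a complete snapshot on regular, geometric and random trees. Khim and Loh [4] construct confidence sets on regular trees. For limited observations, [1] proves that a most likely infection path on a tree starts at a Jordan center of the explicit nodes. Zhu and Ying [5] show that the Jordan center has bounded error with high probability when the tree branches fast enough. Message passing estimators are developed in [6], and [7] is a recent survey.

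The closest work is that of Karamchandani and Franceschetti [8]. Their estimator matches the complete observation performance on geometric trees for every positive reporting probability. On regular trees it comes within $\varepsilon$ of that performance when the reporting probability exceeds a threshold. Our results need neither a regularity condition nor such a threshold, and they concern the whole posterior.

A parallel question arises in broadcasting on trees. For the Ising model, noise at the leaves is asymptotically harmless [9], [10]. For some asymmetric channels, reconstruction is possible from exact leaves but not from very noisy ones [11], [12]. Our negative result embeds this mechanism in an SI process. Our positive results borrow the idea of differentiating information in a channel parameter, as in the area theorem [13], and use a differential inequality in the style of Li and Yau [14].

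### B. Our Contributions

(i) For continuous time spreading along any leafless branch of bounded degree, limited observation loses at most a fraction $C(\log t)^2/(q^2t)$ of the Fisher information about the elapsed time (Theorem 1).

(ii) Consequently, a complete snapshot can be simulated from a limited one when $q\sqrt t/\log t\to\infty$ (Theorem 2). This can fail when $q\sqrt t\to0$ (Proposition 1). For fixed $q>0$, the two posteriors merge on every tree of bounded degree (Theorem 3). If all degrees are at least three, the simulation needs no prior knowledge of the source or the elapsed time (Theorem 4).

(iii) In the slotted model of [1], hiding any fixed fraction of the infected nodes can destroy almost all information about the source, even when $q$ is far larger than $p$ (Theorem 5).

Section II sets up the problem, Section III treats trees, and Section IV treats general networks. Section V states what remains open.

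## II. Problem Formulation

### A. Infection Spreading Model

The network is a connected graph $G=(V,E)$ with degrees at most $\Delta$. The source $v^*$ is infected at a start time $s^*\ge0$, which is $0$ unless stated otherwise. Any other node $u$ is *exposed* when its first neighbor is infected, and becomes infected after a further delay $\tau_u$. The delays are independent.

- In the *continuous time model*, used in Section III, the delays are exponential with mean one. On trees this is the model of [2].
- In the *slotted model* of [1], used in Section IV, they are geometric on $\{1,2,\dots\}$ with parameter $p$.

The *complete snapshot* $X_t$ is the set of nodes infected by time $t$. The *limited snapshot* $Y_t$ is the set of explicit nodes in $X_t$. The observer knows $G$ and the probabilities $q_u$.

We take $q_u=q\in(0,1)$ throughout. The guarantees for source estimation extend to any $q_u\ge q$, because the observer may keep the report of $u$ with probability $q/q_u$.

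### B. Comparing the Two Snapshots

A *simulator* is a randomized map from $Y_t$ to a set $\tilde X$. Suppose that the laws of $\tilde X$ and $X_t$ are within $\varepsilon$ in total variation distance $d_{TV}$ for every admissible source. Then any procedure designed for $X_t$ can be run on $\tilde X$, and its risk under any loss with values in $[0,1]$ changes by at most $\varepsilon$. This covers detection probabilities, error distance tails and confidence sets together.

### C. Some Notations and Definitions

1) A *branch* is a tree rooted at a *base* $o$ that has one child, in which every other node has between $1$ and $\Delta-1$ children. The depth of $y$ is $d(y)$. The subtree rooted at $c\ne o$ is $B_c$. Together with the parent of $c$, it forms a branch.

2) The *age* of a node is the snapshot time minus its infection time, and may be negative. Under $\mathbb P_a$, the infection starts at the base, which has age $a$. We write $X$ and $Y$ for the two snapshots with the base omitted, and $P_a(S)=\mathbb P_a(Y=S)$.

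3) The *frontier* $\partial X$ is the set of uninfected nodes with an infected parent. Since every node has a child, $|\partial X|\ge1$ and $|\partial X|$ is nondecreasing in $X$.

4) The *hull* $H(S)$ consists of the nodes of $S$ and their ancestors other than $o$. We write $S+y$ for $S\cup\{y\}$.

5) The score, its increments and the Fisher information at time $t$ are
$$\sigma(S)=\partial_t\log P_t(S),\qquad \nabla_y\sigma(S)=\sigma(S+y)-\sigma(S),\qquad J_t(q)=\mathbb E_t\,\sigma(Y)^2 .$$
The Fisher information of $X$ is $J_t(1)$.

6) The letter $C$ denotes constants that depend only on $\Delta$, unless indicated otherwise.

Comparison with a Yule process bounds each moment of $|X|$ in terms of $\Delta$ and $a$. Hence, for $f$ bounded by a polynomial in $|X|$,
$$\frac{d}{da}\mathbb E_af(X)=\mathbb E_a\sum_{y\in\partial X}\big(f(X+y)-f(X)\big).\tag{1}$$
Along a fixed ray from the base, the infection times form a Poisson process. The number of explicit nodes on the ray is therefore Poisson with mean $qa$. By data processing, $q/t\le J_t(q)\le J_t(1)$.

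## III. Source Estimation for Trees

A source affects a branch pointing away from it only through the age of the base. We first show that $Y$ retains almost all the information about this age, and then return to the source.

### A. The Posterior on a Branch

Fix a finite set $S$. Let $\ell_c(a)$ be the probability that $Y\cap B_c=S\cap B_c$ given that $c$ has age $a$. Let $m_c(a)$ be the same probability given that the parent of $c$ has age $a$. Then
$$m_c(a)=\int_{-\infty}^a e^{s-a}\ell_c(s)\,ds.\tag{2}$$
For $a>0$, $\ell_c(a)$ is $q$ or $1-q$ times the product of $m_{c'}(a)$ over the children $c'$ of $c$. It follows that all these functions are positive and smooth on $(0,\infty)$.

If $S\cap B_c=\emptyset$, then $B_c$ is a *non-observable subtree* in the sense of [1]. In this case, for $y\in B_c$, let $\lambda_y(a)$ and $\rho_y(a)$ be the probabilities of $y\in X$ and $y\in\partial X$, given that the parent of $c$ has age $a$ and that $B_c$ has no explicit node.

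**Lemma 1.**

*(a) Given $Y=S$, nondecreasing functions of $X$ are nonnegatively correlated, and their expectations are nondecreasing in the age of the base.*

*(b) If $B_c$ is non-observable, then on $(0,\infty)$,*
$$-\frac{m_c'}{m_c}=q\sum_{y\in B_c}\rho_y\in[q,1],\qquad 0\le\lambda_y'\le(1-q)\rho_y .$$

*(c) Every $m_c$ is log-concave.*

*Proof.* Given $Y=S$, the ages form a Markov chain indexed by the tree. If the parent of $c$ has age $a$, then the age of $c$ has the fixed measure $e^s\ell_c(s)\,ds$ conditioned on $(-\infty,a)$ as its law. This law is stochastically increasing in $a$. By quantile transforms, all ages are nondecreasing functions of the base age and of independent uniform variables. Harris's inequality [15] gives (a).

For (b), work in the branch of $c$, where $m_c(a)=\mathbb E_a(1-q)^{|X|}$. By (1),
$$-m_c'/m_c=q\,\mathbb E_a\big[|\partial X|\;\big|\;Y=\emptyset\big]\ge q,\tag{3}$$
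and (2) gives $m_c'\ge-m_c$. Applying (1) to $(1-q)^{|X|}\mathbf 1\{y\in X\}$ gives
$$\lambda_y'=(1-q)\rho_y-q\operatorname{Cov}_a\big(\mathbf 1\{y\in X\},|\partial X|\;\big|\;Y=\emptyset\big).$$
Both bounds on $\lambda_y'$ now follow from (a).

If $c\notin H(S)$, then (3) is nondecreasing in $a$ by (a), and $m_c=1$ on $(-\infty,0]$. Thus $m_c$ is log-concave. If $c\in H(S)$, then $\ell_c$ vanishes on $(-\infty,0)$. Products and convolutions preserve log-concavity [16], so (c) follows by induction from the bottom of $H(S)$. ∎

**Lemma 2.** *For $y\notin S$ we have $0\le\nabla_y\sigma(S)\le d(y)/t$, and $\nabla_y\sigma(S)=0$ if $y\in H(S)$. Moreover, $J_t$ is locally absolutely continuous on $(0,1)$, and*
$$J_t(q)=q\,\mathbb E_t\sum_{y\in\partial X}\nabla_y\sigma(Y),\tag{4}$$
$$J_t'(q)=\frac1q\sum_S\sum_{y\notin H(S)}P_t(S+y)\,\big(\nabla_y\sigma(S)\big)^2.\tag{5}$$

*Proof.* Let $\Lambda(a)=\mathbb P_a(y\in X\mid Y=S)$. Then $P_a(S+y)=\frac q{1-q}P_a(S)\Lambda(a)$, so $\nabla_y\sigma(S)=\Lambda'(t)/\Lambda(t)$. This is nonnegative by Lemma 1(a), and zero when $y\in H(S)$.

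Given $Y=S$, an exposed node $c$ is infected at rate $b_c(s)=1+m_c'(s)/m_c(s)$ when time $s$ remains before the snapshot. By Lemma 1(c), $b_c$ is nonincreasing. Numbering the path to $y$ by $1,\dots,d=d(y)$, we have
$$\Lambda(t)=\int_{t=s_0>s_1>\dots>s_d>0}\ \prod_{i=1}^d b_i(s_i)\exp\Big(-\int_{s_i}^{s_{i-1}}b_i\Big)\,ds_1\cdots ds_d .$$
For $r>1$, $\Lambda(rt)$ is the same expression with rates $rb_i(rs)\le rb_i(s)$. Larger rates make every infection earlier, and with rates $rb_i(s)$ the expression is at most $r^d\Lambda(t)$. Letting $r\downarrow1$ gives the upper bound.

Thus $\sigma$ is a nondecreasing function of the hull. Since $\sigma(\emptyset)\in[-1,0]$,
$$|\sigma(Y)|\le1+|X|^2/t,\tag{6}$$
which justifies the termwise differentiations below. Holding $\sigma$ fixed, $J_t(q)$ is the derivative of $\mathbb E_a\sigma(Y)$ at $a=t$. Hence (1) gives (4).

Next, $q\,\partial_qP_t(S)=|S|P_t(S)-\sum_{y\notin S}P_t(S+y)$. Writing $P_t\sigma^2=(\partial_tP_t)^2/P_t$, we obtain
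$$q\,\partial_q\big(P_t(S)\sigma(S)^2\big)=|S|P_t(S)\sigma(S)^2-\sum_{y\notin S}P_t(S+y)\big(2\sigma(S)\sigma(S+y)-\sigma(S)^2\big).$$
The first term sums over $S$ to $\sum_S\sum_{y\notin S}P_t(S+y)\sigma(S+y)^2$, which completes the square in (5). ∎

Fatou's lemma gives $J_t(1)\le\liminf_{q\uparrow1}J_t(q)$. The complete snapshot is a Markov process, so data processing and (6) give
$$J_t(1)\le J_1(1)\le C\qquad(t\ge1).\tag{7}$$

### B. The Information Lost on a Branch

Equation (4) sums increments of the score, while (5) sums their squares. We will show that the increments are small, and then compare the two sums, which run over different nodes. Lemmas 3 and 4 are proved in Appendices A and B.

**Lemma 3.** *Let $\varphi_1,\varphi_2,\dots$ be positive, smooth and log-concave on $(0,\infty)$. For $0<a<t$, put $I_0=1$ and $I_k(t,a)=\int_a^t\varphi_k(s)I_{k-1}(s,a)\,ds$. Then*
$$0\le\partial_t\partial_a\log I_k(t,a)\le\frac k{(t-a)^2}.$$

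**Lemma 4.** *Let $A$ have a positive log-concave density $\nu$ on $(0,t)$, where $t\ge2$. Let $f,g$ be nondecreasing and locally absolutely continuous, with $f$ integrable and $g$ bounded.*

*(a) We have $\operatorname{Cov}_\nu(f,g)\le\big(\int_0^t rf'(r)\,dr\big)\,\mathbb E_\nu g'$.*

*(b) Let $h(0)=1$ and $-h'/h\in[q,1]$, and put $\mu=\nu h/\mathbb E_\nu h$. If $f$ is constant on $(0,K]$, then*
$$(\mathbb E_\nu h)\operatorname{Cov}_\mu(f,A)\le8t\,e^{-qK/4}\operatorname{Cov}_\nu(f,A).$$

**Lemma 5.** *Let $f(Y)$ be a nondecreasing function of $H(Y)$, bounded by a polynomial in $|H(Y)|$, and put $g(a)=\mathbb E_af(Y)$. If $L$ is the number of explicit nodes on a fixed ray from the base, then $\operatorname{Cov}_a(f(Y),L)\le ag'(a)$.*

*Proof.* Generate the ray from independent Poisson processes of explicit and non-explicit points, with rates $q$ and $1-q$. The $i$th point of their union infects the $i$th node. Multiplying the first rate by $1+\theta$ changes the mean of $f$ to $\mathbb E_a[f(Y)(1+\theta)^Le^{-\theta qa}]$.

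Inserting a non-explicit point delays no infection, and does not decrease the depth of the last explicit node on the ray. It can therefore only enlarge the hull. So the mean does not decrease if we also multiply the second rate by $1+\theta$, and then speed up all infections off the ray by the same factor. The resulting mean is $g((1+\theta)a)$. Compare derivatives at $\theta=0$. ∎

**Theorem 1.** *For every branch, every $t\ge2$ and every $q\in(0,1)$,*
$$\Big(1-\frac{C(\log t)^2}{q^2t}\Big)J_t(1)\le J_t(q)\le J_t(1).$$

*Proof.* By enlarging $C$, we may assume $t\ge1600$ and $q\ge(\log t)/\sqrt t$. Write $J=J_t(q)$. It suffices to prove, throughout this range, that
$$J_t'(q)\le\frac{C(\log t)^2}{q^3t}\,J,\tag{8}$$
since integrating from $q$ to $1$ gives the theorem. Put $n=6\Delta t$ and $K=20(\log t)/q\le t/2$.

For a pair $(S,y)$ in (5), let $c$ be the first node after $o$ on the path to $y$ that lies outside $H(S)$. Let $x$ be its parent. The subtree $B_c$ is non-observable.

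*Step 1: exceptional pairs.* We have $\sum_{S\not\ni y}P_t(S+y)/q=\mathbb P_t(y\in X)\le t^{d(y)}/d(y)!$. By Lemma 2, pairs with $d(y)>n$ contribute at most
$$\sum_{d>n}\frac{(\Delta t)^d}{d!}\,d^2\le\sum_{d>n}2^{-d}d^2 .$$
If $d(x)\le1$, there are at most $\Delta$ choices of $c$. For each choice, the sets $S+y$ are distinct and have at most two nodes on a fixed ray through $c$. Such pairs with $d(y)\le n$ contribute at most $(\Delta/q)(n/t)^2\,\mathbb P(\mathrm{Poisson}(qt)\le2)$. Both contributions are at most $C/t^2\le CJ/(qt)$.

*Step 2: a covariance formula.* Fix $(S,c)$ with $2\le d(x)<n$, and let $A$ be the age of $x$. Let $\mathcal O$ be the event $Y\setminus B_c=S$. Since $x\in H(S)$, this event forces $A>0$. The joint density of $\mathcal O$ and $A=a$ has the form
$$e^{a-t}\varphi_0(a)\,I_{d(x)-1}(t,a),\qquad0<a<t.\tag{9}$$
Each $\varphi_i$ belongs to one node on the path from $o$ to $x$. It is $q$ or $1-q$ times the product of the functions $m$ of the children that do not lead to $c$. These factors are log-concave by Lemma 1(c). Hence the density $\nu$ of $A$ given $\mathcal O$ is log-concave [16]. So is its density $\mu=\nu m_c/\mathbb E_\nu m_c$ given $Y=S$.

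Let $F(a)$ be the logarithmic derivative of (9) with respect to $t$. Lemma 3 gives
$$0\le F'(a)\le n/(t-a)^2.\tag{10}$$
Since (9) vanishes at $a=t$, differentiation under the integral gives
$$\sigma(Y)=\mathbb E_t[F(A)\mid Y]\quad\text{on }\mathcal O.\tag{11}$$
Adding $y$ to $S$ reweights $\mu$ by $\lambda_y$. Therefore $\nabla_y\sigma(S)=\operatorname{Cov}_\mu(F,\lambda_y)/\mathbb E_\mu\lambda_y$, and the contribution of $(S,y)$ to (5) equals
$$\frac{P_t(S)}{1-q}\operatorname{Cov}_\mu(F,\lambda_y)\,\nabla_y\sigma(S).\tag{12}$$
In this covariance we split $F=F_1+F_2$, where $F_1(a)=F(\min(a,K))$. Both parts are nondecreasing.

*Step 3: small ages.* By Lemma 4(a), (10) and Lemma 1(b),
$$\operatorname{Cov}_\mu(F_1,\lambda_y)\le\frac{2nK^2}{t^2}(1-q)\,\mathbb E_\mu\rho_y .$$
Also $P_t(S)\,\mathbb E_\mu\rho_y=\mathbb P_t(Y=S,\ y\in\partial X)$. By (4), the total contribution of the $F_1$ terms is at most
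$$\frac{2nK^2}{qt^2}\,J\le\frac{C(\log t)^2}{q^3t}\,J .$$

*Step 4: large ages.* Lemma 1(b) shows that $\sum_{y\in B_c}\lambda_y/(1-q)$ is nondecreasing with slope at most $1/q$. Use $\nabla_y\sigma\le n/t$, and then Lemma 4(b) with $h=m_c$. The $F_2$ terms belonging to $(S,c)$ sum to at most
$$\frac n{qt}P_t(S)\operatorname{Cov}_\mu(F_2,A)\le\frac{8n}{qt^5}\,\mathbb P_t(\mathcal O)\operatorname{Cov}_\nu(F,A).\tag{13}$$

There can be exponentially many nodes $c$, so we must again compare with (4). Let $L$ count the explicit nodes on a fixed downward ray starting at $c$, and put $g(a)=\mathbb E_t[\sigma(Y)\mid\mathcal O,A=a]$. The conditional mean of $L$ given $\mathcal O$ and $A$ is $qA$. By (11),
$$q\operatorname{Cov}_\nu(F,A)=\operatorname{Cov}(\sigma(Y),L\mid\mathcal O)=q\operatorname{Cov}_\nu(g,A)+\mathbb E_\nu\operatorname{Cov}(\sigma(Y),L\mid\mathcal O,A).$$
Lemmas 4(a) and 5 now give
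$$\operatorname{Cov}_\nu(F,A)\le(t^2/2+t/q)\,\mathbb E_\nu g'\le t^2\,\mathbb E_\nu g'.$$
By (1),
$$\mathbb P_t(\mathcal O)\,\mathbb E_\nu g'=q\,\mathbb E_t\Big[\mathbf 1_{\mathcal O}\sum_{y\in\partial X\cap B_c}\nabla_y\sigma(Y)\Big].$$
For fixed $c$ the events $\mathcal O$ are disjoint, and at a fixed depth the subtrees $B_c$ are disjoint. By (4), the last display sums to at most $J$ over all $(S,c)$ with $c$ at a given depth. There are at most $n$ depths, so (13) sums to at most $8n^2J/(qt^3)\le CJ/(qt)$.

Steps 1, 3 and 4 prove (8). ∎

### C. From Branches to the Source

**Theorem 2.** *Let $G$ be a tree and $U$ a ball of radius $r$, and suppose that every node outside $U$ has degree at least two. For each $t\ge4$ there is a simulator such that, for every source in $U$ and every start time in $[0,r]$,*
$$d_{TV}\big((X_t,Y_t),(\tilde X,Y_t)\big)\le C_{\Delta,r}\Big(\frac{\log t}{q\sqrt t}\Big)^{1/2}.$$

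*Proof.* Each edge leaving $U$ defines a branch with base in $U$. On a branch, let $\Gamma_a(\cdot\mid S)$ be the law of $X$ given $Y=S$ under $\mathbb P_a$. The simulator declares all of $U$ infected, and samples independently from $\Gamma_t$ on each branch.

Put $\eta=(\log t)/(q\sqrt t)$. The derivative $\partial_b\log\Gamma_b(X\mid Y)$ is the score of $X$ minus the score of $Y$. The latter is the conditional expectation of the former, so the difference has second moment $J_b(1)-J_b(q)$. For $b\in[t/2,t]$, this is at most $C\eta^2$ by Theorem 1 and (7). By (2), $P_a(S)\le e^{b-a}P_b(S)$ whenever $a\le b$. Hence, for $a\in[t/2,t]$,
$$\mathbb E_a\,d_{TV}\big(\Gamma_a(\cdot\mid Y),\Gamma_t(\cdot\mid Y)\big)\le\frac12\int_a^te^{b-a}\sqrt{J_b(1)-J_b(q)}\,db\le Ce^{t-a}\eta .$$

Let $T$ be the last infection time in $U$. It is at most $r$ plus the maximum of $|U|$ sums, each of at most $2r$ delays. Thus $\mathbb Ee^{T/2}\le C_{\Delta,r}$. Given the infection times in $U$, the branches are independent and their bases have ages in $[t-T,t]$. The total error is therefore at most
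$$\mathbb P(T>t/2)+\mathbb E\min(1,C_{\Delta,r}e^T\eta).$$
Markov's inequality and $\min(1,z)\le\sqrt z$ finish the proof. ∎

For fixed $q$ we can allow leaves, and an arbitrary prior on the source and the start time.

**Theorem 3.** *Let $G$ be any tree of bounded degree, let $q>0$, and let $(v^*,s^*)$ have any distribution on $V\times[0,\infty)$. Then*
$$\lim_{t\to\infty}\mathbb E\sum_{v\in V}\big|\mathbb P(v^*=v\mid X_t)-\mathbb P(v^*=v\mid Y_t)\big|=0 .$$

*Proof.* Fix $v$, and let $e(Z)$ be the minimum mean squared error in estimating $\mathbf 1\{v^*=v\}$ from $Z$. The term for $v$ has second moment $e(Y_t)-e(X_t)$ and mean at most $2\mathbb P(v^*=v)$. By dominated convergence, it suffices to prove $e(Y_t)-e(X_t)\to0$.

Conditioning on an event of probability $1-\varepsilon$ changes each error by at most $\varepsilon$. We may thus assume that $v^*$ lies in a ball $U$ of radius $r$ and that $s^*\le r$. Root $G$ at the center of $U$. Let $G'$ consist of $U$ and all nodes with infinitely many descendants, and put $X_t'=X_t\cap G'$. Theorem 2 applies to $G'$, so
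$$e(X_t)\le e(Y_t)\le e(X_t')+o(1).\tag{14}$$

For $k>r$, let $Z_k$ list the infection times of the nodes of $G'$ at depth $k$. All but finitely many nodes of $G$ descend from these nodes, and the finitely many others are eventually infected. Hence $\liminf_te(X_t)\ge e(Z_k)$.

Now fix $s>r$. With probability tending to one as $k\to\infty$, all entries of $Z_k$ exceed $s$. The Markov property at time $s$ then gives $\liminf_ke(Z_k)\ge e(X_s')$. Thus $\liminf_te(X_t)\ge\sup_{s>r}e(X_s')$, which with (14) proves the claim. ∎

When every node branches, no prior is needed.

**Theorem 4.** *Let $G$ be a tree with degrees in $[3,\Delta]$, and let $q,\varepsilon>0$. There are $t_0=t_0(\Delta,q,\varepsilon)$ and a single simulator, depending on neither the source nor $t$, such that $d_{TV}(X_t,\tilde X)\le\varepsilon$ for every source and every $t\ge t_0$.*

*Proof.* We first estimate the source and $t$ with bounded error. On a branch, give the first node weight $\omega=1$, and divide the weight of each node equally among its children. Then $\sum_y\omega(y)^2\le2$, and the frontier always has weight one. With $\alpha_y$ the positive part of the age of the parent of $y$, we have under $\mathbb P_a$
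$$\omega(X)-a=\sum_y\omega(y)\big(\mathbf 1\{\tau_y\le\alpha_y\}-\min(\tau_y,\alpha_y)\big).$$
In breadth-first order the brackets are martingale differences. Each is at most one and has conditional variance at most one. Hence, for $\lambda>0$,
$$\mathbb E_a(\omega(X)-a)^2\le2,\qquad\mathbb E_ae^{\lambda(\omega(X)-a)}\le\exp(2\lambda^2e^\lambda).$$
On each ray, the number of infected nodes beyond the last explicit one has mean at most $1/q$. So $\omega(X)-\omega(H(Y))$ is nonnegative with mean at most $1/q$.

Let $\hat a(w)$ be the minimum of $\omega(H(Y))$ over the branches with base $w$, and let $\hat v$ maximize $\hat a$. The bounds above show that $\hat a(v^*)-t$ is tight. Every node has a branch pointing away from the source, so $\hat a$ vanishes outside $X_t$. With $\lambda=4\Delta$, the same branches give
$$\mathbb E\sum_{w\in X_t}2^{\operatorname{dist}(v^*,w)}e^{\lambda(\hat a(w)-t)}\le C\sum_{k\ge0}\Big(\frac{2\Delta}{1+\lambda}\Big)^k\le2C .$$
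Consequently there is $r=r(\Delta,q,\varepsilon)$ such that, for large $t$, with probability at least $1-\varepsilon/2$,
$$\operatorname{dist}(\hat v,v^*)\le r\quad\text{and}\quad\hat t:=\lceil\hat a(\hat v)+r/2\rceil\in[t,t+r].$$

Apply the simulator of Theorem 2 for time $\hat t$ and the ball of radius $r$ around $\hat v$. For a given source and $t$, at most $C_{\Delta,r}$ values of $(\hat v,\hat t)$ satisfy the last display. For each fixed value, Theorem 2 shows that the expected distance between the true and simulated laws given $Y_t$ tends to zero uniformly. Summing over these values bounds the error by $\varepsilon/2+o(1)$. ∎

The condition on $q$ in Theorem 2 is optimal up to the factor $\log t$. The following is proved in Appendix C.

**Proposition 1.** *For every $\varepsilon>0$ there are an integer $k$ and trees $G_t$ with degrees in $\{2,3\}$, each with two suspects at distance $k$, such that the following holds. The two laws of $X_t$ are at distance at least $1-\varepsilon$ for large $t$. The distance between the two laws of $Y_t$ tends to zero if $q\sqrt t\to0$.*

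## IV. Source Estimation for General Networks

We now use the slotted model. We build a network in which cycles supply both a clock and a steady stream of false signals. The true signal survives, but only just above the level needed to decode it.

### A. The Network

Fix $q\in(0,1)$ and $\theta\in(q,1)$. Choose $\delta\in(0,1/2)$ so small that, with $\delta'=\delta(1-q)/2$, some $\kappa>0$ satisfies
$$\kappa q\log\frac1{\delta'}<1<\kappa\theta\log\frac\theta{3e\delta}.\tag{15}$$
For small $p$, put $D=\lceil\kappa p^{-1}\log(1/p)\rceil$, $b=Dp$ and $m=\lfloor\delta/p\rfloor$. An integer $M\ge2$ is chosen last. It is always large enough that $\gamma=(1-p)^M$ satisfies $D\gamma\le\delta p$.

The two suspects $u$ and $v$ have level $0$. The network has three parts.

1) The *carriers* form an infinite $D$-ary tree rooted at $u$. The level of a carrier is its depth.

2) Each carrier $w$ owns a *block* $K_w$ of $M$ nodes, whose level exceeds that of $w$ by one. All nodes of $K_u$ are joined to $u$ and $v$. For each child $c$ of $w$, all nodes of $K_w$ are joined to $c$ and to all nodes of $K_c$.

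3) Each carrier $c$ of level $j\ge3$ has $m$ *helpers* of level $j-1$. Each helper is joined to $c$ and to all nodes in the block of the great-grandparent of $c$. That block has level $j-2$.

The degrees are bounded and at least two. Levels of neighbors differ by at most one, so a node of level $j$ cannot be infected before time $j$. We call it *early* if it is infected at time $j$. In particular, $u$ is early exactly when it is the source.

A block is *good* if one of its nodes has delay one, which has probability $1-\gamma$. A carrier is *regular* if its block and the blocks of all its ancestors are good. By induction, the block of a regular carrier contains an early node.

Let $w$ be regular, and let $c$ be a child of $w$ of level $j$. The helpers of $c$ are exposed at time $j-2$, and the nodes of $K_c$ at time $j$. The carrier $c$ is exposed at time $j-1$ if $w$ or one of the helpers of $c$ is early, and at time $j$ otherwise.

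The *unit* of $c$ consists of $c$, its descendants, and all their blocks and helpers. Its outside neighbors are $w$ and entire blocks of regular carriers, whose first infection times are fixed. The infection times in the unit are therefore determined by its own delays and by whether $w$ is early. Whether $w$ is regular or early does not depend on these delays. Hence, given that $w$ is regular and given whether it is early, the units of its children are independent and identically distributed.

### B. The Complete Snapshot

**Lemma 6.** *For every $t\ge1$ there is a test of $u$ against $v$ based on $X_t$ whose error probabilities tend to zero as $p\to0$, uniformly in $t$ and $M$.*

*Proof.* Mark a carrier of level $t$ if it is infected, which means that it is early. Moving toward the root, mark a carrier if at least $\theta b$ of its children are marked. We claim that a regular early carrier is unmarked with probability at most $(1-\theta)/4$. We also claim that a regular carrier that is not early is marked with probability at most $\delta p$. Both claims hold at level $t$.

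Assume them for the children of a regular carrier $w$. If $w$ is early, its children are marked independently, each with probability at least
$$p(1-\gamma)\big(1-(1-\theta)/4\big)\ge p(1+\theta)/2 .$$
By Chebyshev's inequality, $w$ is unmarked with probability $O(1/b)$. If $w$ is not early, each child is early with probability at most $mp^2\le\delta p$, and so is marked with probability at most $3\delta p$. The Chernoff bound and (15) show that $w$ is marked with probability at most $(3e\delta/\theta)^{\theta b}=o(p)$.

This closes the induction for small $p$. Declare the source to be $u$ if $u$ is marked. The errors are at most $\gamma+O(1/b)$. ∎

### C. The Limited Snapshot

We help the observer by revealing which blocks are good. Consider a regular carrier of level $t-k\ge2$. Let $P_{1,k}$ and $P_{0,k}$ be the laws of the observations in the units of its children, given that it is early and not early, respectively. Put
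$$\mathcal D(P,Q)=\int\frac{(dP-dQ)^2}{dQ+p\,dP},\qquad W_k=\mathcal D(P_{1,k},P_{0,k}).$$
This is an $f$-divergence, so extra observations cannot decrease it. It satisfies $d_{TV}^2\le\mathcal D\le\min(\chi^2,2/p)$. Note that $W_0=0$.

**Lemma 7.** *If $p$ is small enough, then $W_k\le4D\gamma/p+o(1)$ as $k\to\infty$, uniformly in $t$.*

*Proof.* Consider a regular carrier of level $t-k-1\ge2$. The event that one of its children has a bad block is observed, and has the same probability, at most $D\gamma$, under both hypotheses. It contributes at most $2D\gamma/p$ to $W_{k+1}$. Condition on its complement. The reports from the children's blocks then carry no information and can be dropped.

Fix a child $c$. The reports of its helpers have the same law under both hypotheses. Given its report, each helper is early with probability at least $p(1-q)$. So, given all these reports, some helper is early with probability
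$$\beta\ge1-(1-p(1-q))^m\ge\delta'.$$
The remaining data are the report of $c$ and the observations in the units of its children. By memorylessness, their conditional laws under the two hypotheses are
$$Q_1=pR_1+(1-p)R_0,\qquad Q_0=\beta pR_1+(1-\beta p)R_0,$$
where
$$R_1=\mathrm{Bernoulli}(q)\otimes P_{1,k},\qquad R_0=\mathrm{Bernoulli}\big(q(1-(1-p)^k)\big)\otimes P_{0,k}.$$

*Step 1: a bound for all $k$.* By (15), there are $s\in(0,1)$ and $\zeta>0$, independent of $p$, with $\kappa q(\delta'^{-s}-1)=s-2\zeta$. We prove $pW_k\le p^\zeta$ by induction.

Reveal, in addition, whether $c$ is both early and explicit, and let $\ell$ be the likelihood ratio of the resulting data. On that event, which has probability $pq$ under $Q_1$, we have $\ell=1/\beta$. Off that event, $R_1$ is replaced by its restriction $R_1'$ to the outcome that $c$ is unreported. On this outcome, $R_1'=(1-q)P_{1,k}$ and $R_0\ge(1-q)P_{0,k}$. The integral of $(\ell-1)^2\,dQ_0$ off the event is therefore at most
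$$\frac{p^2}{\delta'}\int\frac{(dR_1'-dR_0)^2}{dR_0+p\,dR_1'}\le\frac{p^2}{\delta'}\Big(1+\int\frac{(dP_{1,k})^2}{dP_{0,k}+p\,dP_{1,k}}\Big)\le\frac{p^2}{\delta'}(3+2W_k).$$
The function $\ell^{1+s}-1-(1+s)(\ell-1)$ is at most $(\ell-1)^2$ everywhere, and at most $\ell(\ell^s-1)$ for $\ell\ge1$. Hence
$$\mathbb E_0\ell^{1+s}\le1+pq(\delta'^{-s}-1)+p^2(3+2W_k)/\delta'.$$

Let $\mathcal L$ be the product of the $D$ independent likelihood ratios. Since $(\mathcal L-1)^2/(1+p\mathcal L)\le1+p^{s-1}\mathcal L^{1+s}$,
$$pW_{k+1}\le2D\gamma+p+p^s\exp\Big(bq(\delta'^{-s}-1)+\frac{bp(3+2W_k)}{\delta'}\Big).$$
If $pW_k\le p^\zeta$, the right side is at most $2p+p^{2\zeta+o(1)}$ as $p\to0$, uniformly in $k$. This is at most $p^\zeta$ for small $p$.

*Step 2: contraction.* Without the additional revelation,
$$\chi^2(Q_1,Q_0)\le(p^2/\delta')\,\mathcal D(R_1,R_0).$$
As $k\to\infty$, the density of $R_0$ with respect to $\mathrm{Bernoulli}(q)\otimes P_{0,k}$ tends uniformly to one. Thus $\mathcal D(R_1,R_0)\le4W_k+\epsilon_k$ for large $k$, where $\epsilon_k\to0$. Since $1+\chi^2$ is multiplicative over independent observations,
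$$W_{k+1}\le\frac{2D\gamma}p+\exp\Big(\frac{bp(4W_k+\epsilon_k)}{\delta'}\Big)-1 .$$
For small $p$, Step 1 makes the exponent less than one, and $8bp/\delta'\le1/2$. Therefore $W_{k+1}\le2D\gamma/p+W_k/2+\epsilon_k$, and the lemma follows. ∎

**Theorem 5.** *Let $q\in(0,1)$ and $\varepsilon>0$. For every sufficiently small $p$, there is a network with bounded degrees, all at least two, and two suspects $u,v$, such that in the slotted model:*

*(a) the two laws of $X_t$ are at distance at least $1-\varepsilon$ for every $t\ge1$;*

*(b) the two laws of $Y_t$ are at distance at most $\varepsilon$ for all large $t$.*

*Proof.* Lemma 6 gives (a). For (b), all carriers of level two are regular with probability at least $1-3D^2\gamma$. The finitely many nodes outside the units of level three carriers are all infected with probability tending to one.

Under either source, the observations are thus within $3D^2\gamma+D^2\sqrt{W_{t-2}}+o(1)$ of one common law. Under that law, those finitely many nodes are infected, and each level two carrier independently produces data with law $P_{0,t-2}$. Keep $p$ and $D$ fixed, and take $M$ large so that $\gamma$ is small. Lemma 7 gives (b). ∎

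For example, $q=0.99$ and small $p$ satisfy both the standing assumption $q\ge2-1/p$ of [1] and the suggested condition $q\ge p$. Neither condition guarantees accuracy comparable to complete observation on general networks.

## V. Conclusion

For continuous time spreading on a tree of bounded degree, any known positive reporting rate is asymptotically as good as complete observation. On leafless trees this persists down to rates of order $t^{-1/2}$, up to a logarithm. For slotted spreading on general networks, a reporting rate of 99% can be almost worthless.

The two results use different time models, and we have not settled the mixed cases. Our proof for trees relies on the infinitesimal time shift behind (4), which is unavailable in slotted time. Our counterexample relies on the speed limit of one hop per slot, which is absent in continuous time. Unknown reporting probabilities also remain to be studied.

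## Appendix A: Proof of Lemma 3

Let $\beta_k=\partial_t\log I_k$ and $\Phi_k=\partial_a\beta_k$. Then $\beta_0=0$. For $k\ge1$ we have $\beta_k=\varphi_k(t)I_{k-1}/I_k$, so
$$\frac1{\beta_k(t,a)}=\int_a^t\frac{\varphi_k(s)}{\varphi_k(t)}\exp\Big(-\int_s^t\beta_{k-1}(z,a)\,dz\Big)ds .$$
By induction and log-concavity, $\beta_k(t,a)$ is nondecreasing in $a$, and $\beta_k(t+h,a+h)$ is nonincreasing in $h$. Thus $0\le\Phi_k\le-\partial_t\beta_k$. Differentiating $\Phi_k=\beta_k\,\partial_a\log(I_{k-1}/I_k)$ gives
$$\partial_t\Phi_k=\frac{\partial_t\beta_k}{\beta_k}\Phi_k-\beta_k(\Phi_k-\Phi_{k-1})\le-\frac{\Phi_k^2}{\beta_k}-\beta_k(\Phi_k-\Phi_{k-1}).$$

Assume the upper bound for $k-1$, and fix $a$. Wherever $\Phi_k>k/(t-a)^2$, we have $\Phi_k-\Phi_{k-1}\ge\Phi_k/k$. The arithmetic-geometric mean inequality then gives $\partial_t\Phi_k\le-2\Phi_k^{3/2}/\sqrt k$. Hence
$$\Phi_k^{-1/2}-(t-a)/\sqrt k$$
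is nondecreasing in $t$ wherever it is negative. If it were negative at $t_0$, it would be at most its value at $t_0$ throughout $(a,t_0]$. This is impossible as $t\downarrow a$. ∎

## Appendix B: Proof of Lemma 4

(a) For $0<x<s<y$, log-concavity gives $\nu(x)\nu(y)\le\nu(s)\nu(x+y-s)$. Integrating over $x<\min(r,s)$ and $y>\max(r,s)$ yields
$$\operatorname{Cov}_\nu(\mathbf 1\{A>r\},\mathbf 1\{A>s\})\le r\,\nu(s).$$
Integrate this against $f'(r)g'(s)\,dr\,ds$.

(b) By the same layer representation, it suffices to treat $f=\mathbf 1\{A>r\}$ with $K\le r<t$. Its covariance with $A$ is
$$\mathbb P(A\le r)\,\mathbb P(A>r)\,\big(\mathbb E[A-r\mid A>r]+\mathbb E[r-A\mid A\le r]\big).\tag{16}$$
Let $N$ be the distribution function of $\nu$, which is log-concave. Note that $h(a)\le e^{-qa}$, so $\int_r^t\nu h\le e^{-qr}(1-N(r))$.

If $N(r/2)\le e^{-qr/4}N(r)$, then $\int_0^r\nu h\le2e^{-qr/4}N(r)$. Otherwise, log-concavity gives $N(a)\le N(r)e^{q(a-r)/2}$ for $a\ge r$, and
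$$\int_r^t\nu h\le q\int_r^\infty N(a)e^{-qa}\,da\le2e^{-qr}N(r).$$
In both cases,
$$(\mathbb E_\nu h)\,\mu(A\le r)\,\mu(A>r)\le\min\Big(\int_0^r\nu h,\int_r^t\nu h\Big)\le4e^{-qr/4}N(r)(1-N(r)).$$

It remains to show that each conditional mean in (16) grows by a factor of at most $2t$ on passing from $\nu$ to $\mu$. The first does not grow, because $h$ is decreasing.

For the second, let $Z=r-A$ have its law under $\nu$ given $A\le r$, with mean $z$. If $z\ge1/2$, the mean under $\mu$ is at most $t\le2tz$. If $z<1/2$, we use the bound $\mathbb EZ^k\le k!\,z^k$, valid for nonnegative variables with log-concave densities [17]. Since $1\le h(A)/h(r)\le e^Z$, the mean under $\mu$ is at most
$$\mathbb E[Ze^Z]\le\sum_{k\ge1}kz^k\le4z\le2tz.\qquad∎$$

## Appendix C: Proof of Proposition 1

We first bound the Fisher information of a branch that is a single ray. Let $a\ge1$ and $q\sqrt a\le1/2$, and put $w=\lfloor\sqrt a\rfloor$. Let $Z$ be Poisson with mean $a$ and mass function $\pi$.

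The depth of the last explicit node, taken to be $0$ if there is none, is a sufficient statistic. Its mass function is $f(0)=e^{-qa}$ and $f(j)=\sum_{i\ge j}\pi(i)q(1-q)^{i-j}$ for $j\ge1$. Hence $\partial_af(j)=q(\pi(j-1)-f(j))$, with $\pi(-1)=0$. Also $f(j)\ge\frac q2\sum_{i=1}^w\pi(j-1+i)$ for $j\ge1$. For $i\le w$,
$$\sum_{j\ge0}\frac{\pi(j)^2}{\pi(j+i)}=\mathbb E\frac{(Z+1)\cdots(Z+i)}{a^i}\le\mathbb Ee^{i(Z+i-a)/a}\le e^2 .$$
By convexity of the reciprocal,
$$J_a(q)\le q^2\sum_{j\ge1}\frac{\pi(j-1)^2}{f(j)}\le\frac{2e^2q}{w}.\tag{17}$$

To build $G_t$, join $u$ to $v$ by a path of length $k$. Make $v$ the root of a complete binary tree with $2^m\in[t,2t)$ leaves. Attach an infinite ray to each leaf and to $u$. On a tree we may assign delays to edges, and we use the same delays under both sources. With probability tending to one, the finite part is fully infected by time $t/2$ under either source. Changing the source from $v$ to $u$ reduces the age of each leaf by $T$, the sum of the $k$ delays on the path.

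Consider the average number of infected nodes on the $2^m$ rays attached to the leaves. Under $v$, it equals $t-m$ plus an error that is tight uniformly in $k$. Indeed, the average delay in the binary tree has variance $\sum_{i=1}^m2^{-i}<1$, and the Poisson noise has variance at most $t/2^m\le1$. Under $u$, the average is lower by $T$. Thresholding at $t-m-k/2$ proves the claim for $X_t$ when $k$ is large.

For $Y_t$, condition on the delays in the finite part. The reports there have the same law under both sources. The $2^m+1$ rays are independent, and the age of each base changes by $T$ within $[t/2,t]$. By (17), the squared Hellinger distance between the two conditional laws is at most
$$\frac{(2^m+1)T^2}4\sup_{a\in[t/2,t]}J_a(q)=O(T^2q\sqrt t),$$
which tends to zero in probability. ∎
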